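# Converses to Near-Oracle Guarantees: Lower Restricted Isometry for Frames, and Coherence for Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which dictionaries allow near-oracle denoising. A $K$-sparse vector is observed through a known $m\times N$ dictionary with normalized columns, in white Gaussian noise of variance $\sigma^2$, and the guarantee has to hold for every such vector. The Restricted Isometry Property (RIP) is known to be sufficient. We prove a converse that covers all estimators, efficient or not. If the lower frame bound of the dictionary is a constant fraction of $N/m$, the worst-case squared error is at least of order $\sigma^2K^2/(\alpha_K m\log K)$, where $\alpha_K$ is the lower restricted isometry bound. For such frames, with $K$ within logarithmic factors of $m$, the lower half of the RIP is therefore necessary, and Basis Pursuit (BP) and the Dantzig Selector (DS) are near-oracle whenever any estimator is. Both conclusions hold up to logarithmic factors in the error and the sparsity. The lower bound is attained up to a constant when $K\log N\lesssim m\le K^{2-\gamma}$, for fixed $\gamma>0$, and $N\gtrsim m\log m$.

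For arbitrary normalized dictionaries we show, up to the same kind of factors, that near-oracle accuracy in every single coefficient is equivalent to a computable coherence condition. For $N\ge 2m$ this forces $m\gtrsim K^2$. All the converses follow from one fact: in Gaussian noise, the difference between two random sparse signals can imitate any dense vector of moderate $\ell_1$ norm.

## I. Introduction

### A. General – Near-Oracle Denoising

Consider the measurement

$$y=Dx+e. \tag{I.1}$$

The dictionary $D\in\mathbb R^{m\times N}$ is known, and its columns $d_1,\dots,d_N$ have unit norm. The representation $x$ is deterministic and $K$-sparse, and $e\sim\mathcal N(0,\sigma^2I)$.

An oracle that is given the support $T$ of $x$ can apply least squares. Its Mean-Squared-Error (MSE) is $\sigma^2\operatorname{trace}\{(D_T^*D_T)^{-1}\}$, which is about $K\sigma^2$ if $D_T$ is well conditioned. Several pursuit algorithms come within a factor of order $\log N$ of this error without knowing $T$. Their guarantees are uniform, meaning that one condition on $D$ serves all $K$-sparse signals.

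The conditions in use, the RIP and a small mutual coherence, were inherited from the analysis of adversarial noise. An adversary can put all its energy in the weakest direction of the dictionary. Gaussian noise puts only $\sigma^2$ in each direction, so one might expect it to allow much weaker conditions. We show that it does not, in the ranges of sparsity for which these two conditions were designed.

### B. Performance Analysis – Basic Tools

The mutual coherence is $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$. The RIP constant $\delta_K$ is the maximum of $|\|Dv\|_2^2-1|$ over $K$-sparse unit vectors $v$. We mostly use the lower half of the RIP,

$$\alpha_K=\min\{\|Dv\|_2^2:\ \|v\|_2=1,\ \|v\|_0\le K\}.$$

It satisfies $1-\delta_K\le\alpha_K\le1$, and the MSE of the oracle is at most $K\sigma^2/\alpha_K$.

An estimator is any measurable function of $y$. It may depend on $D$, $K$ and $\sigma$. For a set of indices $S$, let $\mathcal E_S$ be the infimum of all $r$ for which some estimator satisfies

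$$\mathbf P\big(\|(\hat x-x)_S\|_2\le r\big)\ge \tfrac34\quad\text{for every $K$-sparse }x. \tag{I.2}$$

We write $\mathcal E$ when $S$ contains all the indices, and $\mathcal E_i$ when $S=\{i\}$. Clearly $\mathcal E_S\le\mathcal E$. By Markov's inequality, the worst-case MSE of every estimator is at least $\mathcal E^2/4$, so our lower bounds apply to the MSE too.

We call $D$ *near-oracle with constant $C$* if

$$\mathcal E^2\le C^2K\sigma^2\log N. \tag{I.3}$$

We call it *entrywise near-oracle with constant $C$* if $\mathcal E_i^2\le C^2\sigma^2\log N$ for all $i$.

Finally, the eigenvalues of $DD^*$ have average $N/m$. We say that $D$ is a *$B$-frame* if

$$DD^*\succeq \frac{N}{Bm}\,I. \tag{I.4}$$

Tight frames, such as unions of orthonormal bases, have $B=1$.

### C. Performance Analysis – Known Results

Guarantees of the form (I.3) were proved under the RIP by Candès and Tao for the DS [2], and under a restricted eigenvalue condition by Bickel, Ritov and Tsybakov for BP [3]. Coherence-based versions appear in [4]. Giryes and Elad [1] obtained RIP-based guarantees for Subspace Pursuit, CoSaMP and Iterative Hard-Thresholding (IHT). They first bound the error for adversarial noise and then pass to random noise. Our starting point is the question whether this passage can be reversed.

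In the other direction, a worst-case MSE of order $K\sigma^2\log(N/K)$ is unavoidable for every normalized dictionary [5]; see also [6]. This bound does not reflect the conditioning of $D$. The standard bounds that do reflect it (see Verzelen [7]) are

$$\frac{\sigma^2}{\alpha_{2K}}\ \lesssim\ \mathcal E^2\ \lesssim\ \frac{K\sigma^2\log N}{\alpha_{2K}}. \tag{I.5}$$

The two sides differ by a factor $K\log N$. Consequently, (I.3) and (I.5) give only $\alpha_{2K}\gtrsim 1/(K\log N)$, which is far from any sufficient condition.

Stronger necessary conditions are known if the guarantee must also cover signals that are not sparse [8]–[11], or if the estimator is a convex penalized one [12]. We assume neither.

A single coefficient can be estimated at the oracle rate by debiasing, under conditions that amount to $K\lesssim\sqrt m$ up to logarithms [13], [14]. This restriction is needed for Gaussian designs of unknown covariance [15]. It is not needed for suitable known covariances, when the probability is also taken over the design [16]. Chen, Li, Tian and Zhu [17] obtain an $m\gtrsim K^2$ barrier for entrywise recovery when the noise may be chosen after seeing the matrix. In our setting the dictionary is fixed and arbitrary, and the noise is independent and Gaussian.

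### D. Contribution of This Paper

We prove three converses.

1. For every $B$-frame, the lower bound in (I.5) can be replaced by
$$\mathcal E^2\gtrsim \frac{K}{Bm\log K}\cdot\frac{K\sigma^2}{\alpha_K}.$$
When $B$ and $m/K$ are polylogarithmic, this closes the gap in (I.5) up to logarithms and a factor of two in the order of $\alpha$. An example shows that the factor $K/(m\log K)$ cannot be improved.

2. For every dictionary, $\mathcal E_i$ is bounded below by a computable generalization of the mutual coherence. If any estimator is entrywise near-oracle, then so is a preconditioned IHT, with logarithmic losses in the error and the sparsity.

3. For every dictionary, a near-oracle guarantee for exactly sparse signals implies that noiseless BP is stable for nearly sparse ones, again with logarithmic losses.

The main tool is Lemma III.1. It belongs to the method of testing between two mixtures with matched moments or Fourier transforms [18]. Its closest predecessors are the lower bounds for estimating a common mean when a few Gaussian observations are shifted [19], [20]. We carry that scalar phenomenon to arbitrary dictionaries by combining a Poisson interpolation with the Riesz–Boas differentiation formula [21]. The upper bounds that accompany our converses use standard arguments, which we credit where they appear.

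Section II collects notation and known propositions. Section III proves the first two converses. Section IV presents examples, including the one that shows sharpness. Section V treats nearly sparse signals, and Section VI concludes.

## II. Notation and Preliminaries

We use the following conventions.

- $K$ is even, $2\le K\le N/2$, and logarithms are natural.
- $\mathbf 1_j$ is the $j$-th standard basis vector.
- $h_S$ equals $h$ on $S$ and is zero on the complement $S^C$.
- $D_S$ consists of the columns of $D$ indexed by $S$.
- $\operatorname{TV}(X,Y)=\sup_A|\mathbf P(X\in A)-\mathbf P(Y\in A)|$. For a fixed vector $b$ we have $\operatorname{TV}(b+e,e)\le\|b\|_2/(\sqrt{2\pi}\,\sigma)$.
- $\lambda=\sigma\sqrt{2(1+a)\log N}$, where $a>0$. Given $N$ unit vectors, their inner products with $e$ are all at most $\lambda$ in magnitude with probability at least $1-N^{-a}$.

The next four propositions are known. We include short proofs of the first three in order to fix the constants.

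**Proposition II.1** (Oracle bound). *Every dictionary satisfies $\mathcal E^2\ge K\sigma^2/10$.*

*Proof:* Fix $T$ with $|T|=K$. We may assume that $D_T$ has full column rank, since otherwise $\mathcal E=\infty$. For signals supported on $T$, least squares is minimax for the loss $1\{\|\hat x-x\|_2>r\}$, by Anderson's lemma [26, Ch. 8]. Its squared error $X$ is a Gaussian quadratic form with $\mathbf EX\ge K\sigma^2$ and $\mathbf EX^2\le3(\mathbf EX)^2$. The Paley–Zygmund inequality gives $\mathbf P(X>\mathbf EX/10)\ge0.27>1/4$. $\square$

**Proposition II.2** (Exhaustive search; cf. [6], [7]). *Let $x$ be $K$-sparse, and let $\tilde x$ minimize $\|y-Dv\|_2$ over $K$-sparse $v$. With probability at least $23/24$,*

$$\|\tilde x-x\|_2^2\le 49K\sigma^2\log N/\alpha_{2K}.$$

*Proof:* The error $h=\tilde x-x$ satisfies $\|Dh\|_2^2\le2\langle e,Dh\rangle$. Hence $\|Dh\|_2\le2\max_{|S|=2K}\|P_Se\|_2$, where $P_S$ projects on the span of $D_S$. There are at most $N^{2K}/24$ sets $S$. For each of them, $\|P_Se\|_2$ exceeds $\sigma(\sqrt{2K}+2\sqrt{K\log N})$ with probability at most $N^{-2K}$. Outside these events $\|Dh\|_2\le7\sigma\sqrt{K\log N}$. $\square$

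**Proposition II.3** (The lower RIP suffices; cf. [3], [22]). *Suppose that $\alpha_K\ge\alpha>0$ and that $x$ is $k$-sparse, with $k\le\alpha K/64$. Let $\hat x$ be a solution of either*

$$\text{(DS)}\ \ \min_v\|v\|_1\ \text{ s.t. }\ \|D^*(y-Dv)\|_\infty\le\lambda,\qquad\text{or}\qquad \text{(BP)}\ \ \min_v\tfrac12\|y-Dv\|_2^2+2\lambda\|v\|_1.$$

*Then $\|\hat x-x\|_2\le8\lambda\sqrt k/\alpha$ with probability at least $1-N^{-a}$.*

*Proof:* For $h\neq0$, let $g$ be the average of $K$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_j)\mathbf 1_j$ with probability $|h_j|/\|h\|_1$. Put $Q=D^*D-\alpha I$. Since $g$ is $K$-sparse,

$$0\le\mathbf E\,g^*Qg=(1-1/K)\,h^*Qh+(1-\alpha)\|h\|_1^2/K.$$

Thus every $h$ satisfies $\|Dh\|_2^2\ge\alpha\|h\|_2^2-2\|h\|_1^2/K$.

Now let $h=\hat x-x$ and $T=\operatorname{supp}(x)$, and assume $\|D^*e\|_\infty\le\lambda$. For the DS, $\|h_{T^C}\|_1\le\|h_T\|_1$ and $\|Dh\|_2^2\le2\lambda\|h\|_1$. For BP, the optimality condition gives $\|Dh\|_2^2\le3\lambda\|h_T\|_1-\lambda\|h_{T^C}\|_1$. In both cases $\|h\|_1\le4\sqrt k\|h\|_2$ and $\|Dh\|_2^2\le4\lambda\sqrt k\|h\|_2$. Therefore $\frac\alpha2\|h\|_2^2\le4\lambda\sqrt k\|h\|_2$. $\square$

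**Proposition II.4** (Random dictionaries).

1. *[23] Let $d_1,\dots,d_N$ be independent unit vectors with $\mathbf E\,d_jd_j^*=I/m$, and let $0<\epsilon<1$. With probability at least $1-2m\exp(-\epsilon^2N/3m)$, all the eigenvalues of $DD^*$ lie between $(1-\epsilon)N/m$ and $(1+\epsilon)N/m$.*
2. *[24] There is an absolute constant $c$ with the following property. If $n\ge cK\log N$, an $n\times N$ matrix with independent uniform $\pm1/\sqrt n$ entries has $\delta_{2K}\le1/2$ with probability at least $3/4$.*

## III. Necessary conditions for near oracle performance

We first derive an inequality that holds for every dictionary. We then apply it to the total error and to the error in a single coefficient.

### A. A necessary condition for every dictionary

The lower bound in (I.5) compares two sparse signals, and so it examines $D$ only on sparse vectors. The next lemma gives access to dense ones.

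**Lemma III.1** (Masking). *Let $z\in\mathbb R^N$ and $\Omega>0$. There is a random vector $w$, independent of $e$ and supported in $\operatorname{supp}(z)$, such that*

$$\mathbf E\|w\|_0\le\frac{\Omega\|z\|_1}{2\sigma}\qquad\text{and}\qquad \operatorname{TV}\big(Dw+e,\ Dz-Dw+e\big)\le\frac{2\|z\|_1}{\sigma}\exp(-\Omega^2/2).$$

The proof is given in Appendix A. In words, the sparse signals $w$ and $-w$ produce measurements whose distributions differ, up to a tiny error, by the translation $Dz$. The lemma uses no property of $D$ beyond the normalization of its columns.

**Theorem III.2.** *Let $|S|\le K$ and $\mathcal E_S<\infty$. Then every $h\in\mathbb R^N$ satisfies*

$$\|h_S\|_2\le\frac{\mathcal E_S}{\sigma}\,\max\left\{8\|Dh\|_2,\ \frac{29\sqrt{\log K}}{K}\|h_{S^C}\|_1\right\}. \tag{III.1}$$

*Proof:* Take an estimator that satisfies (I.2) with some $r$. Set $\Omega=\sqrt{2\log K}$ and $z=h_{S^C}$. We show that

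$$\|Dh\|_2\le\frac\sigma4\quad\text{and}\quad\|z\|_1\le\frac{\sigma K}{10\,\Omega}\qquad\Longrightarrow\qquad\|h_S\|_2\le2r. \tag{III.2}$$

Since $20\sqrt2<29$, rescaling $h$ and letting $r$ decrease to $\mathcal E_S$ then gives (III.1).

Write $h_S=v-v'$, where $v$ and $v'$ are supported in $S$ and have at most $K/2$ non-zeros each. Take $w$ from Lemma III.1, and define

$$x=v+w,\qquad x'=v'-w.$$

The vector $w$ vanishes on $S$, so $x_S=v$ and $x'_S=v'$. Also $\mathbf E\|w\|_0\le K/20$. By Markov's inequality, $x$ and $x'$ are $K$-sparse with probability at least $0.9$.

Since $v+z-w=x'+h$, the lemma gives

$$\operatorname{TV}(Dx+e,\ Dx'+Dh+e)\le\frac{1}{5\Omega}\le0.17.$$

Removing the shift $Dh$ costs at most $1/(4\sqrt{2\pi})\le0.1$. Hence

$$\operatorname{TV}(Dx+e,\ Dx'+e)\le0.27. \tag{III.3}$$

Suppose that $\|h_S\|_2>2r$. Then the events $\|\hat x_S-v\|_2\le r$ and $\|\hat x_S-v'\|_2\le r$ are disjoint. Conditioning on $w$ and using (I.2), the first event has probability at least $0.9\cdot0.75=0.675$ when $y=Dx+e$. Likewise, the second has probability at least $0.675$ when $y=Dx'+e$, and then the first has probability at most $0.325$. The difference is at least $0.35$, contradicting (III.3). $\square$

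### B. Necessity of the lower RIP

In a frame, every vector $b\in\mathbb R^m$ has a dense representation of $\ell_1$ norm at most $\sqrt{Bm}\,\|b\|_2$. By Lemma III.1, part of the sparse signal can therefore act as an adversarial disturbance. This leads to our main result.

**Theorem III.3.** *Every $B$-frame with normalized columns satisfies*

$$\frac{K}{3400\,Bm\log K}\cdot\frac{K\sigma^2}{\alpha_K}\ \le\ \mathcal E^2\ \le\ 49\log N\cdot\frac{K\sigma^2}{\alpha_{2K}}. \tag{III.4}$$

*Proof:* The upper bound is Proposition II.2. For the lower bound we may assume $\mathcal E<\infty$. If $\alpha_KBm>N/4$, the left side of (III.4) is below $K\sigma^2/10$, and Proposition II.1 applies.

Assume then that $\alpha_KBm\le N/4$. Let $v$ be a $K$-sparse unit vector with $\|Dv\|_2^2=\alpha_K$, and let $S$ be its support. Define

$$z=D^*(DD^*)^{-1}Dv,\qquad h=v-z.$$

Then $Dh=0$. By (I.4),

$$\|z\|_2^2=(Dv)^*(DD^*)^{-1}Dv\le\alpha_KBm/N\le\tfrac14.$$

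It follows that $\|h_S\|_2\ge1/2$ and $\|h_{S^C}\|_1\le\sqrt N\|z\|_2\le\sqrt{\alpha_KBm}$. Substituting in (III.1) gives

$$\frac12\le\frac{\mathcal E}{\sigma}\cdot\frac{29\sqrt{\alpha_KBm\log K}}{K}.$$

Since $58^2<3400$, the lower bound follows. $\square$

**Corollary III.4.** *If a $B$-frame is near-oracle with constant $C$, then*

$$\alpha_K\ge\alpha_*:=\frac{K}{3400\,C^2Bm\log K\log N}. \tag{III.5}$$

*Moreover, for every $k$-sparse $x$ with $k\le\alpha_*K/64$, the DS and BP satisfy*

$$\|\hat x-x\|_2^2\le(8/\alpha_*)^2\cdot2(1+a)\log N\cdot k\sigma^2$$

*with probability at least $1-N^{-a}$.*

*Proof:* Combine (I.3) with (III.4), and apply Proposition II.3. $\square$

Suppose that $B$ and $m/K$ are bounded by powers of $\log N$. Up to such powers, in the error and in the sparsity, the following statements are then equivalent:

- Some estimator is near-oracle.
- The lower RIP holds.
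- The DS and BP are near-oracle.

The theorem also compares the two noise models. For $K/2$-sparse signals and adversarial noise of norm $\eta$, exhaustive search has squared error at most $4\eta^2/\alpha_K$. Thus Gaussian noise at sparsity $K$ is at least as harmful as adversarial noise at sparsity $K/2$ with energy of order $\sigma^2K^2/(Bm\log K)$. In the regime above, this is within logarithmic factors of the whole noise energy $m\sigma^2$.

### C. Necessity of a small coherence

Under the RIP, the oracle estimates each coefficient with an error of order $\sigma$. To see when this can be matched, define

$$\omega_i=\min\Big\{\|u\|_2+K\max_{j\ne i}|\langle u,d_j\rangle|\ :\ \langle u,d_i\rangle=1\Big\}. \tag{III.6}$$

Let $u_i$ be a minimizer, and put $\omega=\max_i\omega_i$. The choice $u=d_i$ shows that $\omega\le1+K\mu$. Problem (III.6) is convex, so $\omega$ can be computed efficiently. Vectors such as $u_i$ appear as sensing dictionaries in [25], as contrasts in [11], and as debiasing directions in [13], [14].

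**Theorem III.5.** *For every dictionary with normalized columns and every index $i$,*

$$\frac{\sigma\,\omega_i}{29\sqrt{\log K}}\ \le\ \mathcal E_i\ \le\ 10\,\sigma\,\omega_i\sqrt{\frac{\log N}{\alpha_{2K}}}. \tag{III.7}$$

*Proof:* Consider the compact convex set

$$\mathcal B=\Big\{b+\sum_{j\ne i}z_jd_j:\ \|b\|_2\le1,\ \sum_{j\ne i}|z_j|\le K\Big\}.$$

Its support function is the objective in (III.6). By the definition of $\omega_i$, this function is at least $\langle u,\omega_id_i\rangle$ at every $u$. Hence $\omega_id_i\in\mathcal B$. In other words, there is a vector $h$ with

$$h_i=\omega_i,\qquad\|Dh\|_2\le1,\qquad\sum_{j\ne i}|h_j|\le K.$$

Apply Theorem III.2 with $S=\{i\}$. Since $29\sqrt{\log K}>8$, this gives the lower bound.

For the upper bound we use the usual debiasing step. Take $\tilde x$ from Proposition II.2 and set $\hat x_i=\tilde x_i+\langle u_i,y-D\tilde x\rangle$. Then

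$$\hat x_i-x_i=\langle u_i,e\rangle+\sum_{j\ne i}\langle u_i,d_j\rangle(x_j-\tilde x_j).$$

With probability at least $23/24$ we have $\|\tilde x-x\|_1\le10K\sigma\sqrt{\log N/\alpha_{2K}}$. With probability at least $0.95$ we have $|\langle u_i,e\rangle|\le2\sigma\|u_i\|_2$. Together these give the upper bound. $\square$

**Corollary III.6.** *For every dictionary with normalized columns, all but at most $2m-1$ indices satisfy*

$$\mathcal E_i\ge\frac{\sigma K}{42\sqrt{m\log K}}.$$

*In particular, if $N\ge2m$ and $D$ is entrywise near-oracle with constant $C$, then $m\ge K^2/(42^2C^2\log K\log N)$.*

*Proof:* We use the rank argument behind the Welch bound. Take any $2m$ indices, and form the matrix $M_{ij}=\langle u_i,d_j\rangle$ on them. It has unit diagonal and rank at most $m$. Hence $\|M\|_F^2\ge(\operatorname{trace}M)^2/m=4m$, and some off-diagonal entry has magnitude at least $1/\sqrt{2m}$. So one of these indices has $\omega_i\ge K/\sqrt{2m}$. Now apply (III.7). $\square$

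The restriction $K\lesssim\sqrt m$ of coherence-based analysis is thus unavoidable, up to logarithms, for uniform entrywise guarantees with $N\geq 2m$. This is so even when the RIP constant is very small.

When entrywise accuracy is possible, a greedy-like algorithm attains it. Algorithm 1 is IHT with $D^*$ replaced by $U^*$, where $U=[u_1,\dots,u_N]$. Closely related iterations are analyzed in [11], [25].

> **Algorithm 1: Preconditioned IHT**
>
> **Input:** $k$, $D$, $U$, $y$. Initialize $\hat x^0=0$.
>
> For $\ell=1,2,\dots$:
> 1. Compute $x_p=\hat x^{\ell-1}+U^*(y-D\hat x^{\ell-1})$.
> 2. Form $\hat x^\ell$ by keeping the $k$ entries of $x_p$ that are largest in magnitude.

**Corollary III.7.** *If $D$ is entrywise near-oracle with constant $C$, then $\omega\le29C\sqrt{\log K\log N}$. Conversely, for any dictionary and any $k$-sparse $x$ with $k\le K/(8\omega)$, with probability at least $1-N^{-a}$ Algorithm 1 satisfies*

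$$\|\hat x^\ell-x\|_\infty\le2^{-\ell}\|x\|_\infty+4\omega\lambda\qquad\text{for all }\ell.$$

*Proof:* The first claim follows from (III.7). For the second, assume $\|U^*e\|_\infty\le\omega\lambda$, which holds with the stated probability. The matrix $U^*D-I$ has entries of magnitude at most $\omega/K$, and $\hat x^{\ell-1}-x$ is $2k$-sparse. Therefore

$$\eta:=\|x_p-x\|_\infty\le\tfrac14\|\hat x^{\ell-1}-x\|_\infty+\omega\lambda.$$

Every entry that is kept has error at most $\eta$. If an index $i\in\operatorname{supp}(x)$ is dropped, then some index outside the support is kept. In that case $|(x_p)_i|\le\eta$, and so $|x_i|\le2\eta$. Thus

$$\|\hat x^\ell-x\|_\infty\le\tfrac12\|\hat x^{\ell-1}-x\|_\infty+2\omega\lambda,$$

and the claim follows by induction. $\square$

Table I collects the converses, including that of Section V.

| Assumed of some estimator | Dictionaries | Necessary condition | Algorithm that then succeeds |
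|---|---|---|---|
| Near-oracle | Frames with $m\approx K$ | $\alpha_K\gtrsim1$ | DS and BP |
| Entrywise near-oracle | All | $\omega\lesssim1$ | Algorithm 1 |
| Near-oracle | All | $\lVert h\rVert_2\lesssim\lVert h\rVert_1/\sqrt K$ on $\ker D$ | Noiseless BP |

*Table I. Summary of the converses. Powers of $\log N$ are suppressed, including those in $B$ and in the sparsity that the algorithms handle.*

## IV. Examples

### A. Sharpness of the bound for frames

The factor $K/(m\log K)$ in (III.4) may look like a loss in the proof. The next theorem shows that it is needed, including the logarithm.

**Theorem IV.1.** *There are absolute constants $c_0,c_1$ with the following property. Let $m$ be even, with $c_0K\log N\le m\le K^2$ and $N\ge c_0m\log m$, and let $0<\beta\le1/2$. Then there is a $3$-frame with normalized columns for which $\alpha_K\le2\beta$ and*

$$\mathcal E^2\le c_1\sigma^2\left(K\log N+\frac{K^2}{\beta\,m\log(2K^2/m)}\right). \tag{IV.1}$$

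*On every support of size at most $K$, the oracle for this frame has MSE at most $(4K+1/\beta)\sigma^2$.*

The proof is given in Appendix C. Two choices of $\beta$ are of interest.

First, take $\beta=K/(m\log N\log(2K^2/m))$. The frame is then near-oracle with an absolute constant. If $m\le K^{2-\gamma}$, then $\log(2K^2/m)\ge\gamma\log K$, and (III.5) is attained up to a constant depending on $\gamma$. In this range, for any sufficiently large fixed $C$, the smallest $\alpha_K$ of a near-oracle $3$-frame has order exactly

$$\frac{K}{m\log K\log N}.$$

Second, take $\beta=1/K$ and $m$ of order $K\log N$. The oracle has MSE at most $5K\sigma^2$ on every support. Yet by Theorem III.3, every estimator has worst-case MSE at least of order $K^2\sigma^2/\log^2N$. Here the price of not knowing the support is almost a factor $K$.

### B. Limits of the converse

Let $A$ be a normalized dictionary with $\delta_{2K}\le1/2$.

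The frame assumption cannot be dropped from Theorem III.3. Append to $A$, as a separate diagonal block, two unit vectors in $\mathbb R^2$ with inner product $1-1/K$. The new dictionary has $\alpha_K\le1/K$. It is still near-oracle, since inverting the small block adds at most $2K\sigma^2$ to the MSE.

The upper half of the RIP is not necessary. The dictionary with columns $(1,a_j)/\sqrt2$, where $a_j$ are the columns of $A$, has $\alpha_{2K}\ge1/4$. It is near-oracle by Proposition II.2, although $\delta_K\ge K/2-1$.

### C. Sparse dictionaries

Matrices with few non-zeros per column are attractive because they are cheap to apply. If such a matrix is close to a tight frame, no choice of decoder makes it near-oracle.

**Corollary IV.2.** *Let $N\ge4m$, and suppose that the eigenvalues of $DD^*$ lie between $(1-\epsilon)N/m$ and $(1+\epsilon)N/m$, with $\epsilon\le1/2$. If $D$ has on average $q$ non-zeros per column, then*

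$$\mathcal E\ge\frac{\sigma K}{87\,(q+\epsilon\sqrt m)\sqrt{\log K}}.$$

*Proof:* Put $\rho=N/m$. Let $t_l$ be the $l$-th row of $D$, so that $\|t_l\|_2^2\le\frac32\rho$. Then

$$\sum_{i,j}|\langle d_i,d_j\rangle|\le\sum_l\|t_l\|_1^2\le\sum_l\|t_l\|_0\|t_l\|_2^2\le\tfrac32\rho\,qN.$$

Hence some index $i$ has $\|D^*d_i\|_1/\rho\le\frac32q$. Let $z=D^*(DD^*)^{-1}d_i$. The eigenvalue bounds give $\|z-D^*d_i/\rho\|_2\le\epsilon\sqrt{2/\rho}$ and $z_i\le2/\rho\le1/2$. In particular, $\|z\|_1\le\frac32(q+\epsilon\sqrt m)$. Apply Theorem III.2 to the null vector $h=\mathbf 1_i-z$, with $S=\{i\}$. $\square$

Thus a near-oracle tight frame with $N\ge4m$ needs $q\gtrsim\sqrt K/\log N$.

The corollary also covers independent columns with $q$ entries $\pm1/\sqrt q$, whose positions and signs are uniformly random. If $m\ge4$ and $N\ge6m^2\log(2m)$, Proposition II.4 allows $\epsilon=1/\sqrt m$ with probability at least $1-1/(2m)$. For polylogarithmic $q$, the worst-case MSE of every estimator is then at least $K^2\sigma^2$, up to logarithms.

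## V. Extension to nearly sparse signals

In [1] the RIP is used to extend the guarantees to signals that are only nearly sparse. For noiseless measurements, such stability follows from the mere existence of a near-oracle estimator. No frame assumption is needed, and $m$ is arbitrary. Below, $x_{[k]}$ keeps the $k$ largest entries of $x$.

**Theorem V.1.** *Let $D$ be near-oracle with constant $C$, and put $\Gamma=1+29C\sqrt{\log K\log N}$. Then*

$$\|h\|_2\le\frac{\Gamma}{\sqrt K}\|h\|_1\qquad\text{for all }h\in\ker D. \tag{V.1}$$

*Consequently, for every $x\in\mathbb R^N$ and $k\le K/(16\Gamma^2)$, any minimizer $\hat x$ of $\|v\|_1$ subject to $Dv=Dx$ satisfies*

$$\|\hat x-x\|_2\le\frac{4\Gamma}{\sqrt K}\|x-x_{[k]}\|_1.$$

*In particular, every $k$-sparse vector is recovered exactly.*

*Proof:* Let $S$ index the $K$ largest entries of $h\in\ker D$. Theorem III.2 and (I.3) give $\|h_S\|_2\le(\Gamma-1)\|h\|_1/\sqrt K$. The remaining entries are at most $\|h\|_1/K$ in magnitude, so $\|h_{S^C}\|_2\le\|h\|_1/\sqrt K$. This proves (V.1).

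The rest is the argument of [9]. Let $h=\hat x-x$ and $T=\operatorname{supp}(x_{[k]})$. The inequality $\|\hat x\|_1\le\|x\|_1$ gives

$$\|h\|_1\le2\|h_T\|_1+2\|x-x_{[k]}\|_1.$$

By (V.1), $2\|h_T\|_1\le2\sqrt k\|h\|_2\le\frac12\|h\|_1$. Thus $\|h\|_1\le4\|x-x_{[k]}\|_1$, and a second use of (V.1) completes the proof. $\square$

## VI. Conclusion

We have proved converses to the uniform near-oracle guarantees for sparse signals in Gaussian noise. For frames with polylogarithmic $B$ and $m/K$, near-oracle performance is equivalent to the lower RIP. For arbitrary normalized dictionaries, entrywise near-oracle performance is equivalent to a computable coherence condition. Both equivalences hold up to logarithmic factors, and in both an efficient pursuit algorithm succeeds whenever any estimator does.

When $m$ is much larger than $K$, or the frame assumption fails, Section IV shows that the lower RIP is no longer necessary. A condition that is both necessary and sufficient for the total error in those cases remains open.

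## Appendix A: Proof of Lemma III.1

Let $\phi$ be the standard normal density. Define a random variable $\xi$ by

$$\mathbf P\left(\xi=(-1)^k\frac{(2k+1)\pi}{2\Omega}\right)=\frac{8}{\pi^2(2k+1)^2},\qquad k=0,1,2,\dots$$

These are the nodes and weights of the Riesz–Boas formula, which expresses the derivative of a band-limited function through its values [21]. The formula remains almost exact for functions smoothed by a Gaussian.

**Lemma A.1.** *Let $\psi:\mathbb R\to[0,1]$ be measurable, and let $\Psi(b)=\int\psi(t)\phi(t-b)\,dt$. Then*

$$\left|\frac\Omega2\,\mathbf E\big[\Psi(\xi)-\Psi(-\xi)\big]-\Psi'(0)\right|\le2\exp(-\Omega^2/2).$$

This is proved in Appendix B.

*Proof of Lemma III.1:* We may assume $z\ne0$ and, by scaling, $\sigma=1$. Draw an index $J$, independent of $\xi$, with $\mathbf P(J=j)=|z_j|/\|z\|_1$. Put

$$\zeta=\xi\operatorname{sign}(z_J)\mathbf 1_J.$$

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. Let $n$ be an independent Poisson variable with mean $\bar n=\Omega\|z\|_1/2$, and define

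$$w=\zeta_1+\dots+\zeta_n.$$

This vector is supported in $\operatorname{supp}(z)$, and $\mathbf E\|w\|_0\le\bar n$.

We now pass gradually from $z-w$ to $w$. For $t\in[0,1]$ let

$$V_t=(1-t)z+\sum_{l=1}^n\varepsilon_l\zeta_l,$$

where the $\varepsilon_l$ are independent signs, equal to $+1$ with probability $t$. Then $V_0=z-w$ and $V_1=w$. Fix a measurable $f:\mathbb R^m\to[0,1]$, and set

$$F(v)=\mathbf Ef(Dv+e),\qquad G(t)=\mathbf EF(V_t).$$

It suffices to bound $|G(1)-G(0)|$.

The function $F$ is smooth, with partial derivatives bounded by one. Conditionally on $n=k$, the derivative of $\mathbf EF(V_t)$ has one term from the drift $(1-t)z$, and $k$ equal terms from the probabilities of the signs. It is bounded by $\|z\|_1+k$, so we may sum over $k$ term by term. Using $k\,\mathbf P(n=k)=\bar n\,\mathbf P(n=k-1)$, we obtain

$$G'(t)=\mathbf E\Big[\bar n\big(F(V_t+\zeta)-F(V_t-\zeta)\big)-\langle\nabla F(V_t),z\rangle\Big],$$

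with $\zeta$ independent of $V_t$. Averaging over $J$ turns this into

$$G'(t)=\sum_jz_j\,\mathbf E\left[\frac\Omega2\big(F(V_t+\xi\mathbf 1_j)-F(V_t-\xi\mathbf 1_j)\big)-\partial_jF(V_t)\right]. \tag{A.1}$$

Fix $j$ and a value $v$ of $V_t$. Since $\|d_j\|_2=1$, we can write $e=gd_j+e_\perp$, where $g$ is standard normal and independent of $e_\perp$. Hence

$$F(v+b\mathbf 1_j)=\int\psi(s)\phi(s-b)\,ds,\qquad\psi(s)=\mathbf Ef(Dv+sd_j+e_\perp)\in[0,1].$$

By Lemma A.1, each expectation in (A.1) has magnitude at most $2\exp(-\Omega^2/2)$. Thus $|G'(t)|\le2\|z\|_1\exp(-\Omega^2/2)$. Integrating over $t$ completes the proof. $\square$

## Appendix B: Proof of Lemma A.1

The quantity to be bounded equals $|\int\psi g|$, where

$$g(t)=\frac\Omega2\,\mathbf E\big[\phi(t-\xi)-\phi(t+\xi)\big]+\phi'(t).$$

Since $\int g=0$ and $0\le\psi\le1$, it is at most $\frac12\|g\|_{L^1}$.

The Fourier transform of $g$ is

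$$\hat g(\tau)=\int g(t)\exp(\mathrm i\tau t)\,dt=\mathrm i\,(\Lambda(\tau)-\tau)\exp(-\tau^2/2),$$

where

$$\Lambda(\tau)=\Omega\,\mathbf E\sin(\tau\xi)=\frac{8\Omega}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi\tau}{2\Omega}.$$

This is the Fourier series of the triangle wave that has slopes $\pm1$ and equals $\tau$ on $[-\Omega,\Omega]$. So $\hat g$ vanishes on that interval.

For $s=|\tau|-\Omega>0$ we have $|\Lambda(\tau)-\tau|\le2s$, and $|\Lambda'(\tau)-1|\le2$ almost everywhere. Also,

$$\tau^2=\Omega^2+2s\Omega+s^2,\qquad 1+s|\tau|\le(1+s^2)\exp(s\Omega).$$

Therefore

$$|\hat g|^2+|\hat g'|^2\le4\big(s^2+(1+s|\tau|)^2\big)\exp(-\tau^2)\le4(1+3s^2+s^4)\exp(-\Omega^2-s^2).$$

The Cauchy–Schwarz inequality and Plancherel's identity now give

$$\|g\|_{L^1}^2\le\pi\int(1+t^2)g(t)^2\,dt=\frac12\int\big(|\hat g|^2+|\hat g'|^2\big)\,d\tau\le\frac{13\sqrt\pi}{2}\exp(-\Omega^2).$$

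The last constant is less than $16$, which proves the lemma. $\square$

## Appendix C: Proof of Theorem IV.1

*The dictionary.* Put $n=m/2$. Let $A=[a_0,\dots,a_{N-2}]$ have independent uniform $\pm1/\sqrt n$ entries. Independently, let $b_1,\dots,b_{N-2}$ be independent and uniform among the $2n$ signed standard basis vectors of $\mathbb R^n$. Write $o=(1,\dots,1)/\sqrt n$. The columns of $D$ are the unit vectors

$$d_j=\frac1{\sqrt2}\begin{pmatrix}a_j\\ b_j\end{pmatrix}\quad(1\le j\le N-2),\qquad d_\pm=\begin{pmatrix}\sqrt{1-\beta}\;a_0\\ \pm\sqrt\beta\;o\end{pmatrix}.$$

The first $N-2$ columns are independent and satisfy $\mathbf E\,d_jd_j^*=I/m$. For large $c_0$, Proposition II.4 provides a realization in which $A$ has $\delta_{2K}\le1/2$ and

$$DD^*\succeq\frac{N-2}{2m}I\succeq\frac N{3m}I.$$

Fix such a realization. Since $\|d_+-d_-\|_2^2=4\beta$, we have $\alpha_K\le2\beta$.

*The first half of the measurements.* These equal $A\bar x$ plus noise, where

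$$\bar x_0=\sqrt{1-\beta}\,(x_++x_-),\qquad \bar x_j=x_j/\sqrt2.$$

The vector $\bar x$ is $K$-sparse. By Proposition II.2, it can be estimated with squared error at most $98K\sigma^2\log N$, except with probability $1/24$. It remains to estimate $x_+-x_-$.

*The second half of the measurements.* These have the form

$$y_l=\theta+v_l+e_l\quad(1\le l\le n),\qquad\theta=\sqrt{\beta/n}\,(x_+-x_-),$$

where $v$ is $K$-sparse. This is the problem studied in [19], [20], and as in those works we use the empirical characteristic function. Put $p=K/n$ and $\Omega=\sqrt{\log(K^2/n)}$. Then $p\ge1/\sqrt n$ and $\Omega>0$. For large $c_0$ we also have $20p\le0.9$ and $40p\,\Omega\le\pi$.

Let $\theta_0$ be a median of the $y_l$. At the two points $\theta\pm20\sigma p$, the distribution function of $\theta+e_l$ differs from $1/2$ by more than $5p$. By Chebyshev's inequality, the empirical distribution function is within $4p$ of it at both points, except with probability $1/32$. The vector $v$ changes the empirical values by at most $p$. On this event,

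$$|\theta_0-\theta|\le20\sigma p. \tag{C.1}$$

Next, define

$$Z=\frac{\exp(\Omega^2/2)}{n}\sum_{l=1}^n\exp(\mathrm i\Omega y_l/\sigma).$$

Its mean is within $2p$ of $\exp(\mathrm i\Omega\theta/\sigma)$, and its variance is at most $\exp(\Omega^2)/n=p^2$. Except with probability $1/25$,

$$|Z-\exp(\mathrm i\Omega\theta/\sigma)|\le7p. \tag{C.2}$$

Let $\hat\theta$ be the smallest number that satisfies (C.1) and (C.2) in place of $\theta$, or zero if there is none. When both events hold, the phase $\varphi=\Omega(\hat\theta-\theta)/\sigma$ satisfies $|\varphi|\le40p\,\Omega\le\pi$ and $|\exp(\mathrm i\varphi)-1|\le14p$. Hence $|\varphi|\le7\pi p\le22p$. The resulting error in $x_+-x_-$ is at most

$$\sqrt{\frac n\beta}\cdot\frac{22\sigma p}{\Omega}=\frac{22\,\sigma K}{\sqrt{\beta n\log(K^2/n)}}.$$

*Combining the two halves.* The squared error in $x$ is at most twice the squared error in $\bar x$, plus half the squared error in $x_+-x_-$. The three failure probabilities add up to less than $1/4$. This proves (IV.1).

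*The oracle.* Given the support, least squares on the first half estimates $\bar x$ with MSE at most $2K\sigma^2$. In the second half, at least $n-K\ge n/2$ entries are known to have $v_l=0$. Averaging them estimates $x_+-x_-$ with variance at most $2\sigma^2/\beta$. Together these give a linear unbiased estimator of $x$ with MSE at most $(4K+1/\beta)\sigma^2$. By the Gauss–Markov theorem, the oracle does at least as well. $\square$
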